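# A Maximal Stability Interval for a Family of Fifth and Sixth Order Methods on Quadratic Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Behl–Martínez family of methods, with parameter $\alpha$, on complex quadratic polynomials with distinct roots. Earlier work classified a few members as stable, including $\alpha=0$ and $\alpha=1$, from computer pictures. We prove that for every $\alpha\in[0,1]$ the method converges from almost every starting point. This interval cannot be extended at either end: real parameters with a superattracting strange cycle accumulate at $0$ from the left and at $1$ from the right. Using a theorem from a preprint of Clark and van Strien, we also show that every point of the adjacent intervals $(-0.219\ldots,0)$ and $(1,7.299\ldots)$ is a limit of complex parameters with a strange attracting cycle. The stability regions of the strange fixed points are found in closed form, and the sixth order member is proved to be stable.

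**Keywords:** iterative methods; complex dynamics; parameter plane; free critical points; attracting cycles

## 1. Introduction

An equation $F(x)=0$ is usually solved by iteration. When the iteration contains a parameter, one needs to know which of its values are safe. We consider this question for the family of Behl and Martínez [1],

$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-\alpha F'(x_n)^{-1}(F(x_n)+F(y_n))-(1-\alpha)[y_n,x_n;F]^{-1}F(x_n),\\
x_{n+1}&=z_n-[y_n,z_n;F]^{-1}F(z_n),
\end{aligned}\tag{1}
$$

where $[\cdot,\cdot;F]$ is a first order divided difference. Its order is five, and six for $\alpha=-1$.

Argyros, Sharma, Argyros, Parhi and Sunanda [2] applied (1) to $F(x)=(x-s_1)(x-s_2)$ with $s_1\ne s_2$. In the coordinate $z=(x-s_1)/(x-s_2)$, the roots become $0$ and $\infty$ and the iteration becomes

$$
Y_\alpha(z)=z^5\,\frac{(1+z)^3+\alpha}{(1+z)^3+\alpha z^3}.\tag{2}
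$$

They found the stability region of the fixed point $z=1$ exactly and plotted regions for other strange fixed points. They displayed attracting cycles at parameters such as $\alpha=-15$ and $\alpha=6.5$. From dynamical planes, they recommended $\alpha=-1,-0.5,0,1$.

Studies of this kind exist for many families [3–5]. The common symmetric form of the operators is explained in [6]. The "antennas" seen in parameter planes arise when a free critical point lies on the invariant unit circle [4,7]. The operator (2) has three pairs of free critical points, which must all be controlled together. An algorithm for drawing parameter planes in this situation is given in [8]. We know of no earlier proof of stability for an interval of members of (1).

Our purpose is to find how far the recommendation of $\alpha=0$ and $\alpha=1$ extends. We prove that all of $[0,1]$ is stable (Theorem 1) and that no larger interval containing it is (Theorem 3). Thus both members lie on the boundary of the stable set. We then show that the two adjoining antennas contain no interior point of the stable set in the complex parameter plane (Theorem 4).

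Only Theorem 4 uses the preprint [9]. The idea of continuing a conjugacy class analytically along a family, used in its proof, comes from the unimodal theory [10,11]. Applications to multimodal families are announced in [9].

Section 2 proves convergence for $\alpha\in[0,1]$. Section 3 treats the strange fixed points and the parameters on either side of this interval. Section 4 contains examples.

## 2. Convergence

We omit the subscript $\alpha$ when no confusion can arise. The map $Y$ has degree eight unless $\alpha\in\{0,1,-8\}$, and $Y(1/z)=1/Y(z)$. For real $\alpha$, it commutes with complex conjugation and preserves the unit circle.

Set $u=z+2+1/z$, so that the unit circle corresponds to $[0,4]$, and define

$$
\begin{aligned}
M(u)&=u^4-5u^3+5u^2+\alpha(u-2),\\
W(u)&=(1+\alpha)u^3-3\alpha u^2+\alpha^2,\\
P(u)&=5(1+\alpha)u^3-18\alpha u^2+6\alpha u+2\alpha^2.
\end{aligned}
$$

Direct expansion gives

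$$
Y+2+\frac1Y=Q(u):=\frac{M(u)^2}{W(u)},\qquad \frac{zY'(z)}{Y(z)}=\frac{P(u)}{W(u)}.\tag{3}
$$

For $\alpha\notin\{0,\pm1,-8\}$, the critical points $0$ and $\infty$ have multiplicity four each. The six free critical points form three pairs $\{c,1/c\}$ lying over the roots of $P$.

**Definition 1.** *A parameter $\alpha$ is stable if almost every orbit of $Y_\alpha$ tends to $0$ or $\infty$. It is anomalous if $Y_\alpha$ has a strange attracting cycle, that is, one other than $0$ and $\infty$.*

At an anomalous parameter, the method fails on an open set of starting points. We use two standard facts [12, Chapters III and V].

- Every attracting or parabolic cycle attracts a critical point.
- If all critical orbits tend to $0$ or $\infty$, then $Y$ is hyperbolic and the complement of the two basins has area zero. This situation persists under small perturbations that preserve the degree.

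Write $\mathscr A(0)$ for the basin of $0$.

**Lemma 1.** *Let $\alpha>-1$, $\alpha\neq0$. Then $P>0$ on $[4,\infty)$, and $P$ has exactly one negative root $u_3$, which is simple. The corresponding critical point $c_3\in(-1,0)$ belongs to $\mathscr A(0)$. If $\alpha>0$, then $4<Q(u_3)<Q^2(u_3)<\cdots$.*

**Proof.** The assertions about $P$ follow by inspection and Descartes' rule of signs.

Let $\alpha>0$, and let $p=-1/(1+\alpha^{1/3})$ be the real pole. On $(-1,p)$ we have $Y>0$, with $Y(-1)=1$, $Y'(-1)=-2$ and $Y(p-)=+\infty$. So $Y$ has a minimum there, with value in $(0,1)$. Moreover, $0<Y(z)<z$ on $(0,1)$ by (2).

For $\alpha<0$, the map $Y$ vanishes at both ends of $(|\alpha|^{1/3}-1,0)$ and satisfies $z^5<Y(z)<0$ inside. Rolle's theorem completes the proof. □

For the rest of this section's notation, let $0<\alpha<1$ and put

$$
b=\alpha^{1/3},\qquad q=1+b,\qquad a=-1+be^{i\pi/3}=Ae^{i\theta_a},\qquad A=e^{-\delta}.
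$$

Then $A^2=1-b(1-b)$, $\delta\ge b(1-b)/2$ and $\sin\theta_a=\sqrt3\,b/(2A)$. The operator factors as

$$
Y=z^5m_am_{\bar a}\,g,\qquad m_a(z)=\frac{z-a}{1-\bar az},\qquad g(z)=\frac{z+q}{1+qz}.
$$

For $r=|z|<1$ we have $|m_a|,|m_{\bar a}|<1$ and

$$
|g(z)|^2=1+\frac{(q^2-1)(1-r^2)}{|1+qz|^2}.\tag{4}
$$

**Lemma 2.** *For $0<\alpha<1$, the basin $\mathscr A(0)$ contains the sets*

$$
T_1=\{|z|\le0.46\},\quad T_2=\{|z|\le0.82,\ |\arg z|\le2\pi/3\},\quad T_3=\{e^{-s+i\theta}:s>0,\ |\theta|\le s^2\}.
$$

*If $b\le1/6$, it also contains $\{|z|\le0.7\}$.*

**Proof.** For $r<1/q$, (4) gives $|Y(z)|/r\le r^4(q-r)/(1-qr)$. This bound increases with $r$ and $q$. It is below $0.87$ at $(r,q)=(0.46,2)$ and below $0.62$ at $(0.7,7/6)$. This handles both discs.

If $z=re^{i\theta}$ and $|\theta|\le2\pi/3$, then

$$
|1+qz|^2-r^2|z+q|^2=(1-r^2)(1+r^2+2qr\cos\theta)\ge0.
$$

Hence $|Y(z)|\le r^4$, and $Y(T_2)\subset T_1$.

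Points of $T_3$ with $s\ge0.2$ lie in $T_1\cup T_2$. For the others, write $Y(z)=e^{-s'+i\theta'}$, so that $s'\ge4s$. We have

$$
Y(z)=z^5\,\frac{1+\alpha(1+z)^{-3}}{1+\alpha\,(z/(1+z))^3}.
$$

The arguments of $1+z$ and $z/(1+z)$ have the same sign and add up to $\theta$. Therefore $|\theta'|\le5|\theta|\le s'^2$. The orbit thus stays in $T_3$ until $s\ge0.2$. □

**Theorem 1.** *For every $\alpha\in[0,1]$, all critical orbits of $Y_\alpha$ tend to $0$ or $\infty$. Consequently, on every complex quadratic with distinct roots, (1) converges to a root from almost every starting point. Every $\alpha\in(0,1)$ has a complex neighborhood of stable parameters.*

**Proof.** We have $Y_0=z^5$. The map $Y_1=z^5(z+2)/(1+2z)$ has only the free critical points $c_3^{\pm1}$, which Lemma 1 covers. For $0<\alpha<1$, by Lemma 1 and the symmetries, it suffices to find one nonreal critical point in $\mathscr A(0)$. We distinguish three ranges of $b$.

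**Step 1: $0<b\le1/6$.** Since $P(-\alpha/3)<0<P(0)$, we have $-\alpha/3<u_3<0$. As $\alpha\le1/216$, Vieta's formulas show that the other roots satisfy

$$
0<u_1+u_2<4\alpha,\qquad 1.19\alpha<u_1u_2<1.21\alpha.
$$

They are therefore conjugate, and $0<\cos\arg u_1<0.125$.

Let $\sigma=\sqrt{-u_1}$ be the principal root and set $\zeta_0=2\operatorname{arsinh}(\sigma/2)$. Then $-e^{-\zeta_0}$ is a nonreal critical point. From $|\sigma|<0.274$ we get $|\zeta_0/\sigma-1|<0.004$, and so

$$
|\arg\zeta_0|\le0.853,\qquad \alpha\le0.854|\zeta_0|^4.
$$

With $\kappa=\alpha/(2\sinh(\zeta/2))^3$, we have $Y(-e^{-\zeta})=-e^{-\Phi(\zeta)}$, where

$$
\Phi(\zeta)=5\zeta-\log(1+\kappa e^{3\zeta/2})+\log(1-\kappa e^{-3\zeta/2}).
$$

Since $|\log(1+x)|\le1.3|x|$ for $|x|\le0.412$, and $2\cosh0.54<2.3$,

$$
|\Phi(\zeta)-5\zeta|\le3|\kappa|\qquad\text{if } 0<\operatorname{Re}\zeta\le0.36,\ |\kappa|\le0.24.\tag{5}
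$$

Put $\zeta_{n+1}=\Phi(\zeta_n)$. At $\zeta_0$ we have $|\kappa|\le|\sigma|/1.19\le\min(0.24,\,0.844|\zeta_0|)$. Hence $|\zeta_1|\ge2.46|\zeta_0|$ and $|\arg\zeta_1|\le1.386$.

Suppose that $\operatorname{Re}\zeta\le0.36$, $|\arg\zeta|\le1.43$ and $|\zeta|\ge2.46|\zeta_0|$. Then $|\zeta|\le2.57$. The inequality $|\sinh w|\ge\sin|w|$, valid for $|w|<\pi$, gives $|2\sinh(\zeta/2)|\ge0.746|\zeta|$. So (5) applies and yields

$$
\left|\frac{\Phi(\zeta)}{5\zeta}-1\right|\le1.24\left|\frac{\zeta_0}{\zeta}\right|^4\le0.034.
$$

By induction on $n\geq1$, as long as $\operatorname{Re}\zeta_n\le0.36$, we have $|\zeta_{n+1}|\ge4|\zeta_n|$ and the relative error above is at most $0.034\cdot256^{1-n}$. The arguments thus stay below $1.386+0.035<1.43$ in absolute value. Eventually $\operatorname{Re}\zeta_n>0.36$, and the orbit enters $\{|z|\le0.7\}\subset\mathscr A(0)$.

**Step 2: $1/6\le b\le0.945$.** We estimate $Y$ on the segment joining its zeros $0$ and $a$. For $z=re^{i\theta_a}$ with $r=e^{-s}<A$,

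$$
|m_a(z)|=\frac{\sinh((s-\delta)/2)}{\sinh((s+\delta)/2)}\le e^{-2\delta/s}.
$$

Also, $|z+q||1+qz|=r|q(z+1/z)+1+q^2|\ge q(1-r^2)\sin\theta_a$. Hence

$$
|g|-\frac1{|g|}\le\frac{q^2-1}{q\sin\theta_a}=\frac{2(2+b)A}{\sqrt3(1+b)}.
$$

For $1/6\le b\le5/6$, the right side is at most $2$, and $\delta\ge5/72$. Thus

$$
|Y(z)|\le(1+\sqrt2)e^{-2\sqrt{10\delta}}\le(1+\sqrt2)e^{-5/3}<0.46.
$$

For $5/6\le b<1$ we have $\sin^2\theta_a>1/2$ and $|1+qz|\ge qr\sin\theta_a$. Then (4) gives $|g|^2\le2r^{-2}-1\le r^{-4}$, so

$$
-\log|Y(z)|\ge3s+\frac{2\delta}s\ge2\sqrt{6\delta}.\tag{6}
$$

For $b\le0.945$ we have $\delta\ge0.0259$, and (6) again gives $|Y(z)|<0.46$.

Let $V$ be the component of $\{|Y|<0.46\}$ that contains $0$. It lies in the unit disc and contains $a$ and $\bar a$. So $Y$ has degree at least seven on $V$. By the Riemann–Hurwitz formula, $V$ contains at least six critical points, counted with multiplicity. By Lemma 1, at most five of them are real. Since $V\subset\mathscr A(0)$, this step is complete.

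**Step 3: $\varepsilon=1-b\in(0,0.055)$.** In this range a critical value passes close to the real pole, so we must also control its argument.

*The argument along $(0,a)$.* Set $x=\varepsilon/(\sqrt3(2-\varepsilon))$, $\eta=\arctan x$ and $\varphi=\arctan3x$. Direct calculation gives

$$
\theta_a=2\pi/3+\varphi,\qquad \arg g(a)=-\pi/3-\eta.
$$

For $z=\tau a=e^{-s+i\theta_a}$ with $0<\tau<1$, we have $\arg g(z)=-\psi(s)$, where

$$
\psi(s)=\arg\big(2q\cosh s+(1+q^2)\cos\theta_a+i(q^2-1)\sin\theta_a\big)
$$

is positive and decreasing. It follows that $\Theta=\arg(-Y(z))$ is given by

$$
\Theta=(5\varphi-\eta)+\arg\frac{1-\tau e^{2i\theta_a}}{1-\tau A^2e^{2i\theta_a}}+\big(\psi(\delta)-\psi(s)\big).
$$

We bound the three terms in turn.

- The first lies between $14x-45x^3\ge4\varepsilon$ and $14x\le9\delta$.
- The second lies in $[0,\delta]$, since $0<\frac{d}{d\tau}\arg(1-\tau e^{2i\theta_a})\le1/(2\tau)$.
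- The third lies in $[0,\pi/3+\eta]$. It is also at most $2q(\cosh s-1)/((q^2-1)\sin\theta_a)$, which is at most $s^2$ for $s\le0.3$.

Together with (6), these bounds give

$$
4\varepsilon\le\Theta<\pi,\qquad\text{and}\qquad \Theta\le10\delta+s^2\le0.53\log^2|Y(z)|\quad\text{if }|Y(z)|\ge0.46.\tag{7}
$$

*Locating a critical value.* We use radial path lifting, as in Smale [13]. Suppose that $|Y|\ge\mu>0$ on a circle $|z|=r<A$. We claim that

$$
K=\{tY(z):z\in[0,a],\ 0\le t\le1\}
$$

contains a critical value $v$ with $|v|\ge\mu$.

Otherwise, for some $\mu'\in(0,\mu)$, the map $Y$ is a covering over a neighborhood of $K\cap\{|w|\ge\mu'\}$. The radial retraction of $K$ into $\{|w|\le\mu'\}$ then lifts. It deforms $[0,a]$ into a path from $0$ to $a$ on which $|Y|\le\mu'$. This path must cross $|z|=r$, a contradiction.

Some $\mu>0$ is always available. If $\varepsilon\le0.0175$, we may take $\mu=0.55$. Indeed, for $\operatorname{Im}z\ge0$ we have $|1-az|^2\ge\sin^2\theta_a\ge2/3$, so

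$$
1-|m_{\bar a}|^2=\frac{(1-A^2)(1-r^2)}{|1-az|^2}\le\frac{(q^2-1)(1-r^2)}{|z+q|^2}=1-|g|^{-2}.
$$

By symmetry, $|Y|\ge r^5(A-r)/(1-Ar)$ on the whole circle. For $\varepsilon\le0.0175$ we have $A\ge0.9913$, and this bound exceeds $0.55$ at $r=0.94$.

Write $v=-\rho e^{i\Theta}$ with $\rho=e^{-S}$. By (7), $v$ is nonreal, so it remains to prove that $v\in\mathscr A(0)$. We may assume $\rho>0.46$. Then (6) and (7) give

$$
S\ge2\sqrt{6\delta},\qquad 4\varepsilon\le\Theta\le0.53S^2\le0.32.\tag{8}
$$

*The argument of $Y(v)$.* We have $\arg Y(v)=E-\chi$, where

$$
\chi=\arg(q\rho e^{i\Theta}-1)\in(0,\pi),\qquad E=5\Theta+\arg(q+v)+\arg(m_am_{\bar a})(v).
$$

Here $-\rho\Theta/(q-\rho)\le\arg(q+v)\le0$.

For $w$ on the circular arc from $-\rho$ to $v$, the angles between $w$ and each of $a,\bar a$ have sine above $0.6$. Therefore

$$
\left|\frac{wm_a'(w)}{m_a(w)}\right|=\frac{\rho(1-A^2)}{|w-a||1-\bar aw|}\le\frac{0.055}{0.36}<\frac16,
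$$

and likewise for $\bar a$. Since $(m_am_{\bar a})(-\rho)>0$, the last term of $E$ has absolute value at most $\Theta/3$. Hence

$$
3\Theta\le E\le6\Theta<2\pi/3,\qquad\text{and}\qquad E\ge4\Theta\quad\text{if }\rho\le0.64.\tag{9}
$$

*Case (a): $\varepsilon\le0.0175$.* Now $\rho\ge0.55$ and $q\ge q_0=1.9825$. By (8), $\Theta\le0.19$. So $q\rho\cos\Theta>1$ and $\chi<\pi/2$. By (4),

$$
|Y(v)|\le\rho^5\frac{q_0-\rho}{q_0\rho-1}=e^{-h(S)},\qquad h(S)=4S-\sum_{n\ge1}\frac{2\sinh nS}{nq_0^n}.
$$

The function $h$ is concave and $h(0)=0$. The bound is below $0.8$ at $\rho=0.55$ and below $0.662$ at $\rho=0.8$. Thus $Y(v)\in T_2$ for $0.55\le\rho\le0.8$.

For $\rho\ge0.8$, concavity gives $h(S)\ge1.8S$. Also $\Theta\le0.027$, so $\chi\le\tan\chi\le3\Theta$. By (8) and (9),

$$
0\le\arg Y(v)\le6\Theta\le3.18S^2\le h(S)^2.
$$

Thus $Y(v)\in T_3$.

*Case (b): $0.0175<\varepsilon<0.055$.* By (8), $\Theta\ge0.07$ and $\rho\le0.635$. Put $q\rho=e^y$, so that $y\le0.24$, and put $c=4\sin^2(\Theta/2)\ge0.0048$. Then

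$$
|g(v)|^2=\frac{(q-\rho)^2+ce^y}{(e^y-1)^2+ce^y}.
$$

This quotient exceeds one, so it decreases with $c$. Using $(e^y-1)^2\ge y^2e^y$, $q\ge1.945$ and $\rho>0.46$, we obtain

$$
|Y(v)|^2\le\frac{(q-0.46)^2+0.0062}{q^{10}}\,f(y)\le0.00286f(y),\qquad f(y)=\frac{e^{9y}}{y^2+0.0048}.
$$

The critical points of $f$ solve $9y^2-2y+0.0432=0$. Its only local maximum is at $y=0.0242\ldots$, where $f<232$, and $f(0.24)<140$. Hence $|Y(v)|<0.82$.

If $y\le-0.06$, then $f(y)<70$ and $Y(v)\in T_1$. If $y>-0.06$, then

$$
\cot\chi=\frac{\cos\Theta-e^{-y}}{\sin\Theta}\ge-\tan\frac\Theta2-\frac{0.062}{\sin\Theta}>-1.
$$

By convexity, the last inequality needs checking only at $\Theta=0.07$ and $\Theta=0.32$. So $\chi<3\pi/4$, and (9) gives $\arg Y(v)>0.28-3\pi/4>-2\pi/3$. Thus $Y(v)\in T_2$.

In both cases, Lemma 2 gives $v\in\mathscr A(0)$. □

## 3. Dynamical Analysis outside the Interval [0,1]

### 3.1. Stability of the Fixed Points

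The point $z=1$ is attracting exactly when $|\alpha+24|<8$ [2]. The other strange fixed points also have an exact description.

**Theorem 2.** *Let $\alpha\in\mathbb C\setminus\{0,1,-8\}$. The remaining strange fixed points are the solutions of $z+1+1/z=w$, where $(1+w)^2(1-w)=\alpha$. Their multipliers are $11-3(w+1/w)$. One of them is attracting exactly when*

$$
\alpha\in\left\{(1+w)^2(1-w):\ \left|w+\frac1w-\frac{11}3\right|<\frac13\right\}.
$$

*The real parameters in this set form $(-30-18\sqrt3,\,-32)\cup(18\sqrt3-30,\ 32/27)$.*

**Proof.** After removing the factors $z$ and $z-1$, the equation $Y(z)=z$ becomes $\alpha=u^2(2-u)$. Substitution gives

$$
W=u^3(u-1)^2,\qquad P=u^3(u-1)(-3u^2+17u-17).
$$

The multiplier follows from (3) with $u=1+w$.

Attraction forces $|w|<1/3$ or $|w-11/3|<2/3$. If $\alpha$ is real and $w$ is not, then $(\operatorname{Im}w)^2=(3\operatorname{Re}w-1)(\operatorname{Re}w+1)$. This hyperbola misses both discs. Hence, for real $\alpha$, attraction means $w\in(2-\sqrt3,1/3)\cup(3,2+\sqrt3)$. The function $(1+w)^2(1-w)$ maps these intervals monotonically onto the stated ones. □

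### 3.2. Critical Points and the Parameter Space

Set

$$
\alpha_\pm=\frac{177\pm7\sqrt{721}}{50},\qquad J_-=(\alpha_-,0),\qquad J_+=(1,\alpha_+).
$$

Thus $\alpha_-=-0.219\ldots$ and $\alpha_+=7.299\ldots$. The discriminant of $P$ is

$$
-108\alpha^3(\alpha-1)(25\alpha^2-177\alpha-40),
$$

which is positive on $J_\pm$. By Lemma 1, for $\alpha\in J_\pm$ the roots of $P$ satisfy $u_3<0<u_1<u_2<4$. They depend analytically on $\alpha$.

For these parameters, $Q$ is a real-analytic self-map of $[0,4]$ with

$$
Q(0)=Q(4)=4,\qquad Q'(0)=-4,\qquad Q'(4)=\left(\frac{40+2\alpha}{8+\alpha}\right)^2>1.
$$

If $u_1$ or $u_2$ is periodic under $Q$, then $Y$ has a superattracting cycle on the unit circle.

**Theorem 3.** *For every $\epsilon>0$, each of the intervals $(-\epsilon,0)$ and $(1,1+\epsilon)$ contains a parameter with a superattracting strange cycle, and hence an open interval of anomalous parameters. In particular, $[0,1]$ is a connected component of the set of stable real parameters.*

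**Proof.** *The endpoint $1$.* Put $\alpha=1+t$ and $u=1+y$. Then

$$
\begin{aligned}
P&=(10+5t)y^3+(12-3t)y^2-15ty-3t+2t^2,\\
M&=y^2(y^2-y-4)-t(1-y),\\
W&=(2+t)y^3+3y^2-3ty+t^2.
\end{aligned}
$$

As $t\downarrow0$, we get $(u_2-1)^2\sim t/4$ and $Q(u_2)\sim16t/3$. So $Q^2(u_2)<4$ for small $t$, while $Q^n(u_2)\to4$ for each fixed $n\ge2$.

At $\alpha=1$ we have $P/W=5-3/(2u+1)$. By (3), for $\alpha$ near $1$, the angular derivative of $Y$ exceeds $3$ on the arc $|\arg z|\le\pi/3$. Hence there is $\xi(\alpha)\in(3,4)$, continuous near $\alpha=1$, such that $Q(\xi)=0$ and $Q(u)<u$ on $[\xi,4)$.

Fix $\alpha_1>1$ arbitrarily close to $1$. At this parameter, $Q^n(u_2)<\xi$ for some $n\ge2$. By the intermediate value theorem, $Q^n(u_2)=\xi$ at some $\alpha_2\in(1,\alpha_1)$. The function $Q^{n+1}(u_2)-u_2$ is negative at $\alpha_2$ and tends to $3$ as $\alpha\downarrow1$. It therefore vanishes in $(1,\alpha_2)$.

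*The endpoint $0$.* As $\alpha\uparrow0$, we have $u_2^2\sim6|\alpha|/5$. For $\alpha$ close to $0$ and $u_2\le u\le0.1$, it follows that $|\alpha|\le u^2$, and so

$$
4.5u^2\le M\le7u^2,\qquad u^3\le W\le1.4u^3,\qquad 14u\le Q(u)\le49u.
$$

Thus, for each fixed $k\ge1$, we have $u_2<Q^k(u_2)\to0$ as $\alpha\uparrow0$. Also $Q(0.1)\to2.03401$.

Fix $\alpha_1<0$ arbitrarily close to $0$. At this parameter, $Q^n(u_2)>0.1$ for some $n$. Hence $Q^n(u_2)=0.1$, and so $Q^{n+1}(u_2)>2$, at some $\alpha_2\in(\alpha_1,0)$.

On $(\alpha_2,0)$, the function $Q^{n+1}(u_2)$ takes both values $2$ and $1$. Since $M(2)=-4$ and $M(1)=1-\alpha>0$, there is $\alpha_3\in(\alpha_2,0)$ at which $Q^{n+2}(u_2)=0$. The function $Q^{n+2}(u_2)-u_2$ is negative there and positive near $0$. It therefore vanishes in $(\alpha_3,0)$.

The last assertion follows from Theorem 1. □

To treat the whole of $J_\pm$, we need the following result.

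**Theorem A** (Clark and van Strien [9, Theorem A], for quadratic critical points). *Let $\mathcal M$ be the space of real-analytic self-maps of a compact interval that map the boundary into itself, with hyperbolic repelling boundary, and have a prescribed number of critical points, all interior and quadratic. Suppose that all cycles of $f\in\mathcal M$ are hyperbolic. Let $\mathcal T_f$ consist of the maps in $\mathcal M$ that have only hyperbolic cycles and are conjugate to $f$ by an increasing homeomorphism matching the critical points. Then $\mathcal T_f$ is an embedded real-analytic submanifold of $\mathcal M$.*

By the identity theorem, an analytic curve through $f$ that lies in $\mathcal T_f$ on one side of $f$ also lies in it, locally, on the other side.

**Theorem 4.** *Every point of $J_-\cup J_+$ is a limit of anomalous complex parameters. Consequently, a real $\alpha\in[\alpha_-,\alpha_+]$ has a complex neighborhood of stable parameters if and only if $0<\alpha<1$.*

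**Proof.** Let $J$ be $J_-$ or $J_+$. For $\alpha\in J$, consider the following property.

> $(*)$ All cycles of $Q_\alpha$ in $[0,4]$ are repelling. The orbits of $u_1$ and $u_2$ are infinite and avoid $\{u_1,u_2\}$ after time zero.

By Lemma 1, a strange attracting cycle must attract a critical point on the unit circle, and so lies on that circle. Hence a parameter satisfying $(*)$ is not anomalous.

Besides $u_1$ and $u_2$, the critical points of $Q$ in $(0,4)$ are the preimages of $0$ and $4$. Under $(*)$, all these points are quadratic, move analytically, and are avoided by the forward images of $u_1$ and $u_2$. So the critical itineraries are constant on any parameter interval where $(*)$ holds. Real-analytic interval maps have no wandering intervals. Therefore, on such a parameter interval, the preimages of the critical points are dense and the maps are conjugate by increasing homeomorphisms [14, Section II.3 and Chapter IV].

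Suppose that some $\alpha_0\in J$ is the center of a small complex disc $U$ without anomalous parameters.

*Step 1: $(*)$ holds on $U\cap\mathbb R$.* The number of attracting cycles is constant on $U$. By the Mañé–Sad–Sullivan theory [15, Theorem 4.2], the Julia set moves holomorphically over $U$, compatibly with the dynamics, and every neutral cycle is persistent. By algebraicity, a persistent neutral cycle would occur for all but finitely many $\alpha$. This contradicts Theorem 1, so there are no neutral cycles over $U$.

For real $\alpha\in U$, the unit circle lies in the Julia set. Otherwise, by Sullivan's theorem and the classification of Fatou components, it would meet a rotation domain. It would then be one of the invariant curves of that domain, which is impossible since $Y(1)=1$.

The motion carries critical points in the Julia set to critical points. So a failure of $(*)$ would give a relation

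$$
Q^n(u)=Q^m(u)\quad(n>m\ge0)\qquad\text{or}\qquad P(Q^n(u))=0\quad(n\ge1),
$$

valid for $u=u_j(\alpha)$ throughout $U$.

The polynomial $P$ is irreducible in $\mathbb C[u,\alpha]$. Indeed, it is quadratic in $\alpha$ with leading coefficient $2$, and its discriminant $u^2((5u^2-18u+6)^2-40u)$ is not a square. The relation would therefore also hold for $u_3$ when $0<\alpha<1$. This contradicts Lemma 1.

*Step 2: $(*)$ holds at an endpoint.* Let $I\subset J$ be the maximal open interval containing $\alpha_0$ on which $(*)$ holds. By Theorem 3, $I\neq J$, so $I$ has an endpoint $\beta\in J$. The parameter $\beta$ is not anomalous, because attracting cycles persist.

For $\alpha\in I$, let $H_\alpha$ be the increasing conjugacy from $Q_{\alpha_0}$ to $Q_\alpha$. By Helly's theorem, $H_{\alpha_k}$ converges pointwise to a nondecreasing function $H$ along some sequence $\alpha_k\to\beta$. We have

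$$
H\circ Q_{\alpha_0}=Q_\beta\circ H,\qquad H(u_j(\alpha_0))=u_j(\beta),\qquad H(4)=4.
$$

Suppose that $H$ is constant on a nondegenerate interval $L$. It is then constant on every $L_n=Q_{\alpha_0}^n(L)$, and infinitely many $L_n$ contain a critical point. No $u_j(\alpha_0)$ can lie in $L_n$ for two different $n$, since $u_j(\beta)$ would then be periodic. Hence some $L_n$ contains $4$.

Let $\ell$ be the largest critical point of $Q_{\alpha_0}$ in $(0,4)$. The map increases on $[\ell,4]$, and it satisfies $Q_{\alpha_0}(u)<u$ on $[\ell,4)$ because its fixed points are repelling. So a later $L_n$ contains $[\ell,4]$. The critical points $H_{\alpha_k}(\ell)$ then tend to $4$, contradicting $Q_\beta'(4)\ne0$.

Thus $H$ is strictly increasing, which gives the second part of $(*)$ at $\beta$.

Suppose that $Q_\beta$ has a neutral cycle in $[0,4]$. Its multiplier is real, so $Y_\beta$ has a parabolic cycle. By Lemma 1, the sequence $Q_\beta^{kn}(u_j(\beta))$ converges as $k\to\infty$, for some $n$ and some $j\in\{1,2\}$. Since $H$ is strictly increasing, $Q_{\alpha_0}^{kn}(u_j(\alpha_0))$ converges too. Its limit is a repelling periodic point, so this orbit is finite. This contradicts $(*)$ at $\alpha_0$. Hence $(*)$ holds at $\beta$.

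*Step 3: continuation.* Property $(*)$ now holds on $I\cup\{\beta\}$, so $Q_\alpha\in\mathcal T_{Q_\beta}$ for $\alpha\in I$. By Theorem A, this inclusion holds for all real $\alpha$ near $\beta$. These parameters satisfy $(*)$, contradicting the maximality of $I$.

This proves the first assertion. The second follows from it and Theorem 1. □

**Remark 1.** In Theorem 4 the approximating parameters may be nonreal. We do not prove that real anomalous parameters are dense in $J_\pm$. With two critical points, the itineraries in a real family can change without creating an attracting cycle [16].

## 4. Numerical Examples

**Example 1** (the sixth order member is stable). For $\alpha=-1$,

$$
Y(z)=z^6\frac{z^2+3z+3}{1+3z+3z^2}.
$$

For $|z|\le1/4$ we have $|Y(z)|\le61|z|^6$, so this disc lies in $\mathscr A(0)$. The four free critical points lie over $u_0=e^{i\pi/3}/3$ and $\bar u_0$. Exact evaluation of (3) gives

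$$
Q(u_0)=\frac{8026-1083e^{i\pi/3}}{2187},\qquad \operatorname{Im}Q^2(u_0)=4.26\ldots>4.
$$

Since $|\operatorname{Im}u|\le\big||z|-1/|z|\big|$, the second iterate of each free critical point satisfies $|z|<1/4$ or $|z|>4$. Thus $\alpha=-1$ is stable, as are all nearby complex parameters. By Theorem 3, no interval of stable real parameters joins it to $[0,1]$.

**Example 2** (an anomaly near $\alpha=1$). By Theorem 2, every $\alpha\in[1.177,1.185]$ has two attracting strange fixed points on the unit circle. They are superattracting at

$$
\alpha=\frac{68\sqrt{85}-595}{27}=1.1825\ldots.
$$

**Example 3** (a near miss inside $[0,1]$). At $\alpha=0.91$, the nonreal critical values in the unit disc are approximately $-0.491\pm0.070i$, while the real pole is approximately $-0.508$. Their moduli almost agree. This illustrates why Step 3 of Theorem 1 needs the angular estimate (7).
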